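\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\eps{{\varepsilon}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cW{{\mathcal W}}
\def\cC{{\mathcal C}}
\def\cA{{\mathcal A}}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\title[One trajectory in a dependent environment]{Random walks in dependent
random environment:\\ When one trajectory reveals the law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small We ask whether one trajectory of a random walk
determines the law of a stationary, finitely dependent environment on an
infinite group, when the possible steps generate the group as a semigroup.
For uniformly elliptic environments with finitely many steps, it does on every
amenable group and, more generally, on every group whose first $\ell^2$-Betti
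number vanishes. Under subexponential growth, ellipticity need not be uniform.
On Abelian groups we also allow infinitely many steps, apart from a
one-dimensional case which is left open. We then construct, on a free group,
distinct uniformly elliptic and finitely dependent laws whose walks have the
same distribution.}

\section{Introduction}

An observer watches a walker cross a random medium whose neighbouring sites are
correlated. The medium is hidden, and the experiment is run only once. Can the
observer recover the law of the medium, correlations included?

For iid environments the question was treated by Adelman and Enriquez
\cite{AE}. Their Theorem 1 recovers the law, on any countable group, when the
walk has infinite range and at most one possible step forbids a return. They
also mention three examples on $\Z$ built from independent sites or independent
pairs of sites. Later work has mostly concerned estimation for iid environments
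on $\Z$; see Comets, Falconnet, Loukianov, Loukianova and Matias \cite{CFLLM},
and Diel and Lerasle \cite{DL}. The closest result we know of for correlated
sites is due to Andreoletti, Loukianova and Matias \cite{ALM}, who estimate the
parameter of a Markov environment from a ballistic nearest-neighbour walk on
$\Z$.

The method of \cite{AE} rests on the fact that the past of the walk informs us
about a site only through the jumps made from that site. This fails as soon as
neighbours are correlated. A walker with bounded steps is always next to its
own past, so even a newly discovered site is a biased sample.

We show that the answer now depends on the group. Suppose that the environment
is stationary and finitely dependent, with unknown range, and that the possible
steps generate the group as a semigroup. Then one trajectory determines the law
of the whole environment in each of the following cases.

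\noindent$\bullet$\ \ There are finitely many steps, the environment is
uniformly elliptic, and the first $\ell^2$-Betti number of the group vanishes
(Theorem \ref{main}(b)). Among infinite finitely generated groups, this covers
all amenable groups, all products of two infinite groups and all Kazhdan groups.

\noindent$\bullet$\ \ There are finitely many steps, the environment is
elliptic, and the group has subexponential growth (Theorem \ref{main}(c)).

\noindent$\bullet$\ \ The environment is elliptic and the group is countable
and Abelian (Theorem \ref{abel}). The set of steps may be infinite, but on the
product of $\Z$ and a finite group we exclude steps which are unbounded in
exactly one direction.

Nothing is assumed about recurrence or speed. In the first two cases finite
dependence can be weakened considerably. On $\Z$, for instance, every ergodic
elliptic environment with finitely many steps is covered. On the free group of
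rank six, by contrast, distinct uniformly elliptic, finitely dependent laws can
give the walk exactly the same distribution (Theorem \ref{free}).

For finitely many steps the proof has two parts. We first recover the joint law
of the quenched probabilities of loops, which can be done on any group. These
probabilities fix an environment only up to a Doob transform, and the geometry
of the group is then used to remove this ambiguity.

\section{Framework and notations}

Let $G$ be a countably infinite group with identity $o$, and let $E\subset G$
be a set of {\em steps} which generates $G$ as a semigroup. (Thus every step
allows a return: in the notation of \cite{AE}, $T=\emptyset$.) Both $G$ and $E$
are known to the observer.

\subsection{Environments}

Let $\Omega$ be the set of non-negative families
$\omega=(\omega(x,e))_{x\in G,e\in E}$ with $\sum_e\omega(x,e)=1$ for all $x$,
with the product topology. Put $(\theta_x\omega)(y,e):=\omega(xy,e)$. Under the
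quenched law $Q_\omega$, the walk $X$ starts at $o$ and jumps from $x$ to $xe$
with probability $\omega(x,e)$. If the whole field $\omega$ has law $\mu$, the
annealed law is $\P^\mu:=\int Q_\omega\,\mu(d\omega)$.

{\em All the laws $\mu$ considered are stationary}, that is, invariant under
every $\theta_x$. A law is {\em elliptic} if almost surely $\omega(o,e)>0$ for
all $e\in E$, and {\em uniformly elliptic} if these variables have a
deterministic positive lower bound. It is {\em finitely dependent} if there is
a finite $K\subset G$ such that the restrictions of $\omega$ to two sets of
sites $A,A'$ are independent whenever $AK\cap A'=\emptyset$. It is a {\em
finitary factor} if $\omega$ is an equivariant function of an iid field and
$\omega(o,\cdot)$ is almost surely determined by a finite random window of that
field.

\begin{defi}
One trajectory {\rm determines the law within a class} $\cC$ if there is a
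Borel map $\Psi$, from trajectories to laws on $\Omega$, such that
$\P^\mu(\Psi(X)=\mu)=1$ for every $\mu\in\cC$.
\end{defi}

\subsection{Paths and loops}

A {\em path} is a finite, possibly empty, word $\gamma$ in the alphabet $E$.
It starts at $o$ unless we say otherwise. Its {\em weight} $w_\gamma(\omega)$
is the $Q_\omega$-probability that the first steps of $X$ spell $\gamma$. If
$\alpha$ ends at $x$, then
$w_{\alpha\gamma}=w_\alpha\cdot(w_\gamma\circ\theta_x)$. A {\em loop} is a path
ending at $o$, and we set
$$L(\omega):=(w_\lambda(\omega))_{\lambda\ \rm loop}.$$
Let $\cW$ be the linear span of the functions $w_\gamma$. Since
$w_\lambda w_\gamma=w_{\lambda\gamma}$ for a loop $\lambda$, products of loop
weights are loop weights, and $\cW$ is stable under multiplication by
polynomials in $L$.

Suppose that $L(\omega)=L(\omega')$ and that some path $\beta$ from $z$ to $o$
has positive probability in $\omega'$. Comparing the weights of the loops
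$\gamma\beta$ gives the classical relation
\begin{equation}\label{doob}
w_\gamma(\omega')=h(z)\,w_\gamma(\omega)\qquad
\mbox{for every $\gamma$ ending at $z$},
\end{equation}
where $h(z):=w_\beta(\theta_z\omega)/w_\beta(\theta_z\omega')$.

\subsection{Two classes of laws}

From here to the end of Section 4.1, {\em $E$ is finite}, so that $\Omega$ is
compact. We use the Cayley graph of $S:=(E\cup E^{-1})\setminus\{o\}$, its
distance $d(x,y)=|x^{-1}y|$ and its balls $B_r:=\{x:|x|\le r\}$. For each $r$,
fix $r^*\ge r$ such that any point of $B_r$ is joined to any other by a path
inside $B_{r^*}$.

A {\em test function of range $r$} is a function $f:\Omega\to\R$ with
$$|f(\omega)-f(\omega')|\le\max_{x\in B_r,\,e\in E}|\omega(x,e)-\omega'(x,e)|.$$
Every polynomial in the coordinates is a multiple of a test function, so the
integrals of countably many test functions characterize $\mu$. We write
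$$\bar f_k:={1\over|B_k|}\sum_{x\in B_k}f\circ\theta_x,\qquad
\iota_r(\omega):=\min_{x\in B_r,\,e\in E}\omega(x,e).$$

\begin{defi}
A law $\mu$ is {\rm concentrated} if there is $M<\infty$ such that, for every
$r$, every test function $f$ of range $r$ and every finitely supported real
family $(a_x)$,
\begin{equation}\label{conc}
\int\exp\Big(\sum_xa_x\big(f\circ\theta_x-\mu(f)\big)\Big)d\mu
\le\exp\Big(M|B_r|^2\sum_xa_x^2\Big).
\end{equation}
\end{defi}

By Markov's inequality, the sum in the left-hand side then exceeds $u>0$ with
probability at most $\exp(-u^2/(4M|B_r|^2\sum a_x^2))$.

An {\em $\ell$-net} is a finite set containing $o$, whose points are at mutual
distance at least $\ell$, and which becomes connected when points at distance
at most $2\ell$ are joined. Touring a spanning tree shows that there are at
most $|B_{2\ell}|^{2N}$ such nets with $N$ points. For an event
$\mathcal B\subset\Omega$, let $D_\ell(\mathcal B)$ be the $\mu$-essential
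supremum of
$$\limsup_{N\to\infty}\ \max_{A}\ {1\over N}\,
{\rm card}\{y\in A:\theta_y\omega\in\mathcal B\},$$
where $A$ runs over the $\ell$-nets with $N$ points. Note that $D_\ell$ is
subadditive.

\begin{defi}
An elliptic law $\mu$ is {\rm regular} if

\noindent{\rm(R1)}\quad
$\lim_{k\to\infty}D_{3k}(|\bar f_k-\mu(f)|>\eps)=0$ for every test function $f$
and every $\eps>0$;

\noindent{\rm(R2)}\quad
$\lim_{\kappa\to0}D_\ell(\iota_r<\kappa)=0$ for all $\ell$ and $r$.
\end{defi}

Loosely speaking, a regular environment has no long corridor which is atypical
or nearly degenerate.

\subsection{A condition on the group}

A {\em unit flow} from $o$ to $z\ne o$ is an antisymmetric function $\phi$ on
the oriented edges of the Cayley graph such that
$\sum_{s\in S}\phi(x,xs)=1_{x=o}-1_{x=z}$. Its {\em energy} is
${1\over2}\sum_{x,s}\phi(x,xs)^2$. The infimum $R(z)$ of the energies of
finitely supported unit flows is the free effective resistance between $o$ and
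$z$. With $R_n:=\max_{z\in B_n\setminus\{o\}}R(z)$, our condition is
\begin{equation}\label{res}
R_n\log|B_n|/n^2\longrightarrow0\qquad(n\to\infty).
\end{equation}

\section{Tools}

\subsection{Checking the assumptions}

\begin{prop}\label{groups}
Condition \eqref{res} holds if the first $\ell^2$-Betti number of $G$ vanishes.
\end{prop}

This is the case for amenable groups and for products of two infinite groups
\cite{CG}, and for Kazhdan groups \cite{BV}.

\begin{proof}
Since $R_n\le n$, subexponential growth implies \eqref{res}. Suppose that the
growth is exponential. We use the following standard facts, for which see
\cite[Chapters 2, 6, 9 and 10]{LP}. The Cayley graph is then transient, so it
carries a unit flow $\phi$ from $o$ to infinity of finite energy $W$. The
vanishing of the first $\ell^2$-Betti number means that harmonic functions of
finite energy are constant. In that case free and wired resistances agree,
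that is, $R(z)$ is the least energy of {\em all} unit flows from $o$ to $z$.

Subtracting from $\phi$ its translate by $z$, we get $R(z)\le4W$. As
$\log|B_n|=O(n)$, \eqref{res} follows.
\end{proof}

\begin{prop}\label{laws}
(a) Finitely dependent laws are concentrated.

(b) Concentrated laws and finitary factors satisfy {\rm(R1)}. They are
therefore regular when they are uniformly elliptic.

(c) Elliptic finitely dependent laws are regular.

(d) If $G=\Z$, all elliptic ergodic laws are regular.
\end{prop}

\begin{proof}
(a) Let $K\subset B_\rho$. Colour $G$ greedily with
$q:=|B_{2r+\rho}|\le|B_\rho||B_r|^2$ colours, so that distinct sites of one
colour are at distance greater than $2r+\rho$. Within a colour the variables
$f\circ\theta_x$ are independent, and they take values in an interval of length
1. H\"older's inequality over the colours and Hoeffding's lemma bound the
left-hand side of \eqref{conc} by $\exp(q\sum a_x^2/8)$.

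(b) Fix $\delta>0$, and let $A$ be a $3k$-net with $N$ points. If
$|\bar f_k\circ\theta_y-\mu(f)|>\eps$ for at least $\delta N$ points $y\in A$,
then
$$\sum_{y\in A}\pm\big(\bar f_k\circ\theta_y-\mu(f)\big)>\eps\delta N$$
for some choice of signs. The balls $yB_k$ are disjoint, so this is a sum as in
\eqref{conc} with $\sum a_x^2=N/|B_k|$. The probability that such a net exists
is thus at most
$$\Big(2|B_k|^{12}\exp\big(-\eps^2\delta^2|B_k|/(4M|B_r|^2)\big)\Big)^N.$$
For large $k$ this is summable in $N$, which proves (R1).

For a finitary factor, let $f^+$ and $f^-$ equal $f$ when the iid field in
$B_n$ determines $f$, and equal $\max f$ and $\min f$ otherwise. Then
$f^-\le f\le f^+$, and $\E[f^+-f^-]\le\eps/2$ for large $n$. The translates of
$f^\pm$ form bounded finitely dependent fields. The two preceding computations
apply to them, with $\eps/2$ in place of $\eps$, and give (R1).

(c) Only (R2) remains. Let $p:=\mu(\iota_r<\kappa)$, which tends to 0 with
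$\kappa$. If $\iota_r\circ\theta_y<\kappa$ at $\delta N$ points of an
$\ell$-net with $N$ points, at least $\delta N/q$ of them share a colour. The
probability that such a net exists is at most
$(2|B_{2\ell}|^2p^{\delta/q})^N$, which is summable for small $\kappa$.

(d) An $\ell$-net with $N$ points lies in $B_{2\ell N}$. By the ergodic theorem
$D_\ell(\mathcal B)\le C\ell\mu(\mathcal B)$, whence (R2). Next, $B_k$ differs
by boundedly many points from a centred interval of length proportional to $k$.
So there is $\delta\in(0,1)$ such that, for large $k$,
$|\bar f_k\circ\theta_x-\bar f_k|\le\eps/2$ whenever $|x|\le\delta k$. Each
point of a $3k$-net at which $\bar f_k$ deviates from $\mu(f)$ by more than
$\eps$ thus accounts for at least $\delta k$ sites at which it deviates by more
than $\eps/2$, and these sets of sites are disjoint. By the ergodic theorem,
$$D_{3k}(|\bar f_k-\mu(f)|>\eps)\le
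(C/\delta)\,\mu(|\bar f_k-\mu(f)|>\eps/2)\longrightarrow0.\qedhere$$
\end{proof}

\subsection{Sampling along a net}

Call $(y_0,\dots,y_{N-1})$ an {\em $\ell$-chain} if $y_0=o$ and
$d(y_j,\{y_0,\dots,y_{j-1}\})=\ell$ for $1\le j<N$. Its points form an
$\ell$-net. The walk produces such chains: put $\tau_0:=0$,
$$Y_j:=X_{\tau_j},\qquad
\tau_{j+1}:=\inf\{t>\tau_j: d(X_t,\{Y_0,\dots,Y_j\})=\ell\}.$$
In an elliptic environment the walk leaves every finite set, so these stopping
times are almost surely finite. Observe that
\begin{equation}\label{radius}
|X_t|<j\ell\qquad\mbox{for }t<\tau_j.
\end{equation}

Let $I_\gamma(t)$ indicate that the steps following time $t$ begin with
$\gamma$. To $F=\sum c_\gamma w_\gamma\in\cW$ (one such expression being fixed)
we attach the statistic
$$Z_\ell(F):=\limsup_{N\to\infty}{1\over N}\sum_{j<N}\sum_\gamma
c_\gamma I_\gamma(\tau_j),$$
which is a Borel function of the trajectory alone.

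\begin{prop}\label{sample}
If $\mu$ is elliptic then, almost surely,
$$Z_\ell(F)=\limsup_{N\to\infty}{1\over N}\sum_{j<N}F(\theta_{Y_j}\omega).$$
\end{prop}

\begin{proof}
Let $q\ge1$ bound the length of $\gamma$. Then $\tau_{j+q}\ge\tau_j+q$. By the
strong Markov property, the variables
$I_\gamma(\tau_j)-w_\gamma(\theta_{Y_j}\omega)$, with $j$ in a fixed class
modulo $q$, are bounded martingale differences under $Q_\omega$. Their averages
tend to 0 almost surely.
\end{proof}

\subsection{Comparing two environments}

Fix a test function $f$ of range $r$, reals $a<b$, an integer $k\ge1$ and
$\kappa>0$. Consider the compact sets
\begin{equation}\label{good}
\cG^-:=\{\bar f_k\le a,\ \iota_{(k+r)^*}\ge\kappa\},\qquad
\cG^+:=\{\bar f_k\ge b,\ \iota_{(k+r)^*}\ge\kappa\}.
\end{equation}
Given $\omega,\omega'\in\Omega$, we run the walk under $Q_\omega$. Let
$\Lambda_t:=w_\gamma(\omega')/w_\gamma(\omega)$, where $\gamma$ is the word
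formed by the first $t$ steps, and let
$$V_t:={\rm card}\{s<t:\ \theta_{X_s}\omega\in\cG^-,\
\theta_{X_s}\omega'\in\cG^+\}.$$
The next estimate uses Hellinger affinities in the manner of Kakutani
\cite{Ka}.

\begin{prop}\label{hell}
There are $C,c>0$, depending only on $f,r,a,b,k,\kappa$, such that for all
$\omega,\omega'\in\Omega$, all $u\ge0$ and every stopping time $\tau$,
$$Q_\omega\big[\sqrt{\Lambda_\tau}\,;\ \tau<\infty,\ V_\tau\ge u\big]
\le Ce^{-2cu}.$$
\end{prop}

\begin{proof}
The affinity $\rho_m(\zeta,\zeta'):=\sum\sqrt{w_\gamma(\zeta)w_\gamma(\zeta')}$,
where the sum is over paths of length $m$, is continuous and non-increasing in
$m$. If $\zeta\in\cG^-$ and $\zeta'\in\cG^+$, they differ at a site of
$B_{k+r}$, which the walk in $\zeta$ can reach. So $Q_\zeta\ne Q_{\zeta'}$, and
$\rho_m(\zeta,\zeta')<1$ for some $m$. By compactness there are $m\ge1$ and
$\eta\in(0,1)$ with $\rho_m\le\eta$ on $\cG^-\times\cG^+$.

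Let $\sigma_1$ be the first time counted by $V$, and $\sigma_{j+1}$ the first
such time which is at least $\sigma_j+m$. The process $\sqrt{\Lambda_t}$ is a
non-negative supermartingale, and its conditional expectation is multiplied by
at most $\eta$ between $\sigma_j$ and $\sigma_j+m$. Hence
$$Q_\omega\big[\sqrt{\Lambda_{\sigma_j+m}}\,;\ \sigma_j<\infty\big]\le\eta^j.$$
All counted times lie in the intervals $[\sigma_i,\sigma_i+m)$, so
$V_\tau\ge jm$ forces $\tau\ge\sigma_j+m$. Optional stopping now bounds the
expectation in the statement by $\eta^{\lfloor u/m\rfloor}$.
\end{proof}

\section{What the trajectory reveals}

\subsection{Finitely many steps}

\begin{theo}\label{main}
Assume that $E$ is finite.

(a) On any $G$, there is a Borel function of the trajectory which, for every
regular $\mu$, is almost surely equal to the law of $L$ under $\mu$.

(b) If \eqref{res} holds, and in particular if the first $\ell^2$-Betti number
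of $G$ vanishes, one trajectory determines the law within the class of
uniformly elliptic concentrated laws.

(c) If $G$ has subexponential growth, one trajectory determines the law within
the class of regular laws.
\end{theo}

By Proposition \ref{laws}, the class in (b) contains all uniformly elliptic
finitely dependent laws, and the class in (c) all elliptic finitely dependent
laws. The observer needs to know neither the range of dependence nor any of the
constants.

\begin{proof}[Proof of (a)]
Fix a loop $\lambda$. For $x\in B_k$, choose paths $\alpha_x$ from $o$ to $x$
and $\beta_x$ from $x$ to $o$ inside $B_{k^*}$. The function
\begin{align*}
F_{k,p}&:={1\over|B_k|}\sum_{x\in B_k}w_{\alpha_x\lambda\beta_x}
\sum_{i=0}^{p-1}(1-w_{\alpha_x\beta_x})^i\\
&\ ={1\over|B_k|}\sum_{x\in B_k}\big(1-(1-w_{\alpha_x\beta_x})^p\big)\,
w_\lambda\circ\theta_x
\end{align*}
belongs to $\cW$ and takes values in $[0,1]$. Write $f:=w_\lambda$. As
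$p\to\infty$, $F_{k,p}$ tends to $\bar f_k$ uniformly on each set
$\{\iota_{k^*}\ge\kappa\}$. Proposition \ref{sample} with $\ell=3k$ and (R2)
give
$$\lim_{p\to\infty}Z_{3k}(F_{k,p})=
\limsup_{N\to\infty}{1\over N}\sum_{j<N}\bar f_k(\theta_{Y_j}\omega).$$
By (R1), almost surely,
\begin{equation}\label{loops}
\lim_{k\to\infty}\lim_{p\to\infty}Z_{3k}(F_{k,p})=\mu(w_\lambda).
\end{equation}
The numbers $\mu(w_\lambda)$ include all the mixed moments of the bounded
family $L$, so they determine its law.
\end{proof}

\begin{proof}[Proof of (b)]
For an integer $M$, let $\cC_M$ be the set of laws which satisfy \eqref{conc}
and under which all $\omega(x,e)\ge1/M$. It is weakly compact, its elements are
regular, and
$$m_\mu(e):=\int\log\omega(o,e)\,\mu(d\omega)$$
is continuous on it.

Let $\mu\ne\mu'$ in $\cC_M$ give $L$ the same law. Sampling conditionally on
$L$, we obtain $\omega$ of law $\mu$ and $\omega'$ of law $\mu'$ with
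$L(\omega)=L(\omega')$. Put $g:=\log h$, with $h$ as in \eqref{doob}. Then
$g(o)=0$ and
$$g(xe)-g(x)=\log\omega'(x,e)-\log\omega(x,e)\qquad(x\in G,\ e\in E).$$
Thus $\chi_{\mu'}(z):=\E[g(z)]$ satisfies
$\chi_{\mu'}(xe)-\chi_{\mu'}(x)=m_{\mu'}(e)-m_\mu(e)$. In particular
$\chi_{\mu'}$ is a homomorphism from $G$ to $\R$.

\smallskip\noindent{\em Step 1: almost surely,
$\max_{B_n}|g-\chi_{\mu'}|/n\to0$.}
We average along a flow of small energy. (Averaging over many paths plays a
similar role in group synchronization \cite{AMMSS}.) For $s\in S$, let
$u_s(\omega):=\log\omega(o,s)$ if $s\in E$, and
$u_s(\omega):=-\log\omega(s,s^{-1})$ otherwise. On environments bounded below
by $1/M$, $u_s/M$ agrees with a test function of range 1. Moreover,
$$g(xs)-g(x)=u_s(\theta_x\omega')-u_s(\theta_x\omega).$$
For $z\in B_n\setminus\{o\}$, take a finitely supported unit flow $\phi$ from
$o$ to $z$ of energy at most $2R_n$. Summation by parts gives
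$$g(z)={1\over2}\sum_{s\in S}\Big(\sum_x\phi(x,xs)\,u_s(\theta_x\omega')
-\sum_x\phi(x,xs)\,u_s(\theta_x\omega)\Big).$$
Each inner sum involves only one of the two environments. So \eqref{conc}
applies to it, whatever the coupling may be. With $c_1>0$ depending only on $M$
and $S$, we get
$$\P\Big(\max_{B_n}|g-\chi_{\mu'}|>\eps n\Big)
\le4|S||B_n|\exp(-c_1\eps^2n^2/R_n).$$
By \eqref{res} this is eventually smaller than $|B_n|^{-2}\le n^{-2}$, and the
Borel--Cantelli lemma applies.

\smallskip\noindent{\em Step 2: there is a constant $c_{\mu'}>0$ such that,
$\P^\mu$-almost surely,}
\begin{equation}\label{drift}
\chi_{\mu'}(X_t)\le-c_{\mu'}|X_t|<0\qquad\mbox{\em for all large }t.
\end{equation}
Choose a test function $f$ and reals $a,b$ with $\mu(f)<a<b<\mu'(f)$, and take
$\kappa=1/M$ in \eqref{good}. By (R1), choose $k$ such that
$D_{3k}(\Omega\setminus\cG^-)<1/4$ for $\mu$ and
$D_{3k}(\Omega\setminus\cG^+)<1/4$ for $\mu'$.

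Given $(\omega,\omega')$, run the walk under $Q_\omega$ and take $\ell=3k$. For
large $j$, at least half of the times $\tau_0,\dots,\tau_{j-1}$ are counted by
$V$. If $\tau_j\le t<\tau_{j+1}$, we then have $V_t\ge j/2$, while
$|X_t|\le6kj$ by \eqref{radius}. So $V_t\to\infty$, and eventually
$V_t\ge|X_t|/(12k)$.

Apply Proposition \ref{hell} to the first time at which $V_t=n$ and
$\Lambda_t\ge e^{-2cn}$. This time is finite with probability at most
$Ce^{-cn}$. Since $\Lambda_t=h(X_t)$, almost surely
$$g(X_t)\le-2cV_t\le-c|X_t|/(6k)\qquad\mbox{for all large }t.$$
The first inequality shows that $|X_t|\to\infty$, and Step 1 gives
\eqref{drift} with $c_{\mu'}=c/(12k)$.

\smallskip\noindent{\em Step 3: the estimator.}
Let $\cA$ be the compact set of those $\mu'\in\cC_M$ for which, for every loop
$\lambda$, $\mu'(w_\lambda)$ equals the left-hand side of \eqref{loops}. Let
$\hat\mu_{M,t}$ maximize over $\cA$ the continuous function
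$$J_t(\mu'):=\sum_{s<t}m_{\mu'}(X_s^{-1}X_{s+1}).$$
The maximum is an upper semicontinuous function of the prescribed values
$\mu'(w_\lambda)$. So the pairs (trajectory, maximizer) form a Borel set with
compact sections, and $\hat\mu_{M,t}$ can be chosen as a Borel function of the
trajectory \cite[Theorem 18.18]{Ke}. We use a fixed default value whenever a
set is empty or a limit does not exist.

Suppose that the true law $\mu$ lies in $\cC_M$. Then $\cA$ is almost surely
the deterministic set of laws in $\cC_M$ which give $L$ the same law as $\mu$
does. On this set, $J_t(\mu')-J_t(\mu)=\chi_{\mu'}(X_t)$. Since the
$\chi_{\mu'}$ are homomorphisms,
$$|\chi_{\mu''}(z)-\chi_{\mu'}(z)|\le|z|\max_{e\in E}|m_{\mu''}(e)-m_{\mu'}(e)|.$$
By \eqref{drift}, every $\mu'\in\cA\setminus\{\mu\}$ therefore has a
deterministic neighbourhood in $\cA$ which, almost surely, contains no
maximizer for large $t$. If $U$ is an open neighbourhood of $\mu$, finitely
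many of these cover $\cA\setminus U$. Hence $\hat\mu_{M,t}\to\mu$ almost
surely, and $\Psi:=\lim_M\lim_t\hat\mu_{M,t}$ has the required property.
\end{proof}

In (c), $\log\omega(o,e)$ need not be integrable, and we argue differently. As
in Avez's Liouville theorem \cite{Av}, an exponential estimate is played
against the subexponential number of possible endpoints.

\begin{proof}[Proof of (c)]
Fix a test function $f$ and rationals $a<b$. We construct a statistic $Z$ such
that, for every regular $\mu$, almost surely $Z<1/2$ if $\mu(f)<a$, and $Z>1/2$
if $\mu(f)>b$. This suffices: $\mu(f)$ is then the infimum of those $b$ for
which $Z<1/2$ for some $a<b$, and countably many $f$ determine $\mu$.

\smallskip\noindent{\em Step 1: two compact sets.}
Fix $k\ge1$ and $\kappa,\kappa'>0$, and put $\ell:=3k$. Let $\cG^\pm,C,c$ be as
in Proposition \ref{hell}. By subexponential growth we can choose $n\ge1$, not
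depending on $\kappa'$, such that $\delta:=2Ce^{-cn}$ satisfies
$\delta|B_{n\ell}|\le1/10$. Let $\cK^\pm$ be the set of $\omega\in\Omega$ such
that

\noindent(i)\ \ every $\ell$-chain with $n$ points has at least $3n/4$ points
$y$ with $\theta_y\omega\in\cG^\pm$;

\noindent(ii)\ \ $\iota_{(n\ell)^*}(\omega)\ge\kappa'$.

\noindent These two sets are compact. Let $\sigma:=\inf\{t:|X_t|=n\ell\}$. By
(ii) there is $t_0$ such that $Q_\omega(\sigma\le t_0)\ge9/10$ on
$\cK^-\cup\cK^+$. For $|z|=n\ell$, define $\pi_z\in\cW$ by
$$\pi_z(\omega):=Q_\omega(\sigma\le t_0,\ X_\sigma=z).$$

\smallskip\noindent{\em Step 2: an element of $\cW$ which separates them.}
Let $\omega\in\cK^-$ and $\omega'\in\cK^+$ satisfy $L(\omega)=L(\omega')$. By
\eqref{radius}, the chain $Y_0,\dots,Y_{n-1}$ is visited before $\sigma$, so
(i) gives $V_\sigma\ge n/2$. By (ii), relation \eqref{doob} holds at $z$. Hence
$\pi_z(\omega')=h(z)\pi_z(\omega)$, and $\Lambda_\sigma=h(z)$ on
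$\{X_\sigma=z\}$. Proposition \ref{hell} yields
$$\sqrt{\pi_z(\omega)\pi_z(\omega')}
=Q_\omega\big[\sqrt{\Lambda_\sigma}\,;\ \sigma\le t_0,\ X_\sigma=z\big]
\le\delta/2.$$
Consequently the compact sets $L(\cK^-\cap\{\pi_z\ge\delta\})$ and
$L(\cK^+\cap\{\pi_z\ge\delta\})$ are disjoint. By the theorems of Urysohn and
Stone--Weierstrass, there is a polynomial $\Phi_z$, with values in $[0,1]$ on
$L(\Omega)$, which is at most $1/10$ on the first set and at least $9/10$ on the
second. Put
$$F:=\sum_{|z|=n\ell}\pi_z\cdot(\Phi_z\circ L)\ \in\cW.$$
The $\pi_z$ which are smaller than $\delta$ add up to at most $1/10$. Therefore
\begin{equation}\label{sep}
0\le F\le1\mbox{ on }\Omega,\qquad F\le1/5\mbox{ on }\cK^-,\qquad
F\ge7/10\mbox{ on }\cK^+.
\end{equation}

\smallskip\noindent{\em Step 3: how often the walk sees $\cK^\pm$.}
Let $\mu$ be regular, let $Y'_0,Y'_1,\dots$ be the $3n\ell$-chain produced by
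the walk, and fix a sign. Let $H_N$ be the number of $j<N$ for which
$\theta_{Y'_j}\omega$ violates (i). We claim that, almost surely,
\begin{equation}\label{max}
\limsup_{N\to\infty}H_N/N\le48\,D_\ell(\Omega\setminus\cG^\pm).
\end{equation}
For each such $j$, choose a chain which violates (i) and translate it by
$Y'_j$. It lies within distance $(n-1)\ell$ of $Y'_j$. So the points of these
chains, together with $Y'_0,\dots,Y'_{N-1}$, form an $\ell$-separated set
$A_0$.

In each of these chains, and in $(Y'_j)_{j<N}$, join every point to a nearest
predecessor by a geodesic. This gives a connected set $\Gamma\supset A_0$ with
at most $4n\ell N$ points. Extend $A_0$ to a maximal $\ell$-separated subset
$A$ of $\Gamma$. Every point of $\Gamma$ is within distance $\ell-1$ of $A$, so
$A$ is an $\ell$-net. For $N\ge2$, the balls of radius $k$ around the points of
$A$ are disjoint and each contains at least $k$ points of $\Gamma$. Thus
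$N\le|A|\le12nN$. Finally, at least $nH_N/4$ points $y\in A$ have
$\theta_y\omega\notin\cG^\pm$. This proves \eqref{max}.

\smallskip\noindent{\em Step 4: the statistic.}
By Step 3, the upper density of the indices $j$ with
$\theta_{Y'_j}\omega\notin\cK^\pm$ is at most
$$48\,D_{3k}(\Omega\setminus\cG^\pm)+D_{3n\ell}(\iota_{(n\ell)^*}<\kappa').$$
Suppose that $\mu(f)<a$, and take the minus sign. By (R1) and (R2), this bound
is at most $1/10$ when $k$ is large, then $\kappa$ is small, then $\kappa'$ is
small. Proposition \ref{sample} and \eqref{sep} then give
$Z_{3n\ell}(F)\le3/10$. If $\mu(f)>b$, the plus sign gives in the same way
$Z_{3n\ell}(F)\ge63/100$. We may thus take
$$Z:=\limsup_{k\to\infty}\ \limsup_{\kappa\to0}\ \limsup_{\kappa'\to0}\
Z_{3n\ell}(F),$$
where $\kappa$ and $\kappa'$ run over the inverses of the positive integers.
\end{proof}

\subsection{Infinitely many steps}

On Abelian groups, long jumps let the walker get away from its own past. The
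idea of \cite{AE}, which is to read moments off ratios of annealed
probabilities, can then be applied to finite sets of sites.

\begin{theo}\label{abel}
Let $G$ be Abelian, and let $E$ be finite or infinite. Exclude the case in
which $G$ is the product of $\Z$ and a finite group and the projection of $E$
on $\Z$ is unbounded in exactly one direction. Then one trajectory determines
the law within the class of elliptic finitely dependent laws.
\end{theo}

\begin{proof}
If $E$ is finite, $G$ has polynomial growth and Theorem \ref{main}(c) applies.
Let $E$ be infinite. We write $G$ additively, and $\Delta$ denotes a finite
subset of $G$ containing 0.

\smallskip\noindent{\em Step 1: detours.}
We first find, for any $\Delta$, a loop $0,z_1,\dots,z_m,0$ with $m\ge1$ and no
$z_i$ in $\Delta$.

Suppose that $G$ is finitely generated, hence the product of $\Z^d$ and a
finite group. Each standard generator, and its opposite, is realized by a fixed
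path. So two sufficiently remote points are joined by a path avoiding $\Delta$,
provided that they lie on the same side when $d=1$. By our assumption there are
$e,e'\in E$ such that this applies to $e$ and $-e'$. Jump to $e$, go to $-e'$,
and jump to 0.

Suppose that $G$ is not finitely generated. Write the elements of
$\Delta\cup(-\Delta)$ as sums of steps. Each step used occurs in a sum equal to
zero, so the semigroup generated by these finitely many steps is a group
$H\supset\Delta$. Take $e\in E\setminus H$, complete it to a loop, and stop this
loop at its first return to $H$, say at $y$. Just after the first step, insert a
word whose letters are in $E\cap H$ and add up to $-y$. The resulting loop has
no intermediate point in $H$.

We deduce the following. {\em Given $\Delta$ and a finite set $A$, there is
$e\in E$ such that any $x\in A$ is joined to any $y\in A$ by a path of length at
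least 2 which begins with $e$ and has no intermediate point in $\Delta$.} We
call these paths detours. To get them, choose paths $\gamma_{xy}$ from $x$ to
$y$, and let $\Gamma$ be the finite set of all their points. Take a loop as
above for the set $\{0\}\cup(\Delta-\Gamma)$, start it at $x$, and insert the
word $\gamma_{xy}$ after its first step.

\smallskip\noindent{\em Step 2: fresh times.}
Call $t$ {\em fresh} if $X_t+\Delta$ contains none of $X_0,\dots,X_{t-1}$. We
show that there are almost surely infinitely many fresh times.

The range of the walk is infinite. If only finitely many times are fresh, there
is a finite symmetric set $\Sigma$ such that the range is connected when points
differing by an element of $\Sigma$ are joined. There are countably many
$\Sigma$, so it suffices to fix one and to find infinitely many fresh times on
the event that the range is $\Sigma$-connected.

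Put $\Delta':=\Delta+\Delta$. From each point of $\Delta'$, choose a detour to
0. Let $p(\omega)>0$ be the least of their quenched probabilities; it depends
on finitely many sites. The counting argument of Proposition \ref{laws}(c)
gives $\kappa>0$ such that, almost surely, $\{y:p(\theta_y\omega)<\kappa\}$
contains no infinite $\Sigma$-connected set. An infinite $\Sigma$-connected set
keeps an infinite component when finitely many points are removed. So the range
contains infinitely many $y$ with $p(\theta_y\omega)\ge\kappa$.

For any $y$ with $p(\theta_y\omega)\ge\kappa$, let $t_y$ be the hitting time of
$y+\Delta'$. If $X_{t_y}\in y+\Delta$, then $t_y$ is fresh. Otherwise the walk
follows the translated detour to $y$ with conditional probability at least
$\kappa$, and its arrival time is then fresh. At most $|\Delta'|$ sites $y$
share a finite value of $t_y$. Hence, at infinitely many times $t$, the quenched
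conditional probability of a fresh time in $[t,\infty)$ is at least $\kappa$.
By L\'evy's zero-one law there are infinitely many fresh times.

\smallskip\noindent{\em Step 3: the annealed law.}
Let $\Gamma$ be the set of points of a path $\gamma$, and suppose that
$\Delta\supset\Gamma+K$. A past ending at a fresh time $t$ has a weight which
involves only sites outside $X_t+\Gamma+K$. Given such a past, the annealed
probability that the next steps spell $\gamma$ is therefore $\mu(w_\gamma)$. The
martingale argument of Proposition \ref{sample}, now under $\P^\mu$, shows that
the frequency of $\gamma$ after fresh times converges to $\mu(w_\gamma)$.
Letting $\Delta$ increase to $G$, we recover every $\mu(w_\gamma)$ without
knowing $K$.

\smallskip\noindent{\em Step 4: the law of the environment.}
Fix finite sets $A_0\subset G$ and $E_0\subset E$, and put
$A:=A_0\cup(A_0+E_0)$. Take $\Delta\supset A+K$, and let $e$ be as in Step 1.
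Consider the variables
$$\omega(x,e)\quad(x\in A),\qquad
\omega(x,s)\,\omega(x+s,e)\quad(x\in A_0,\ s\in E_0).$$
Let $U_1,\dots,U_n$ be any list of them, repetitions allowed. Each $U_i$ is the
probability of a path $\alpha_i$ which starts in $A$ and ends with a jump $e$
from a point of $A$. Let $\beta_i$ be the remainder of the detour which begins
with this jump and leads to the starting point of $\alpha_{i+1}$.

All steps of the $\beta_i$ are made from sites outside $\Delta$. So the product
$W>0$ of their quenched probabilities is independent of $(U_1,\dots,U_n)$. By
stationarity,
$${\mu(w_{\alpha_1\beta_1\cdots\alpha_{n-1}\beta_{n-1}\alpha_n})\over
\mu(w_{\alpha_1\beta_1\cdots\alpha_{n-1}\beta_{n-1}})}
={\mu(U_1\cdots U_nW)\over\mu(U_1\cdots U_{n-1}W)}
={\mu(U_1\cdots U_n)\over\mu(U_1\cdots U_{n-1})}.$$
By induction on $n$ we obtain all the mixed moments of our bounded variables,
hence their joint law. Taking quotients gives the law of
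$(\omega(x,s))_{x\in A_0,s\in E_0}$. The result is correct for every large
enough $\Delta$, so we again let $\Delta$ increase to $G$.
\end{proof}

\subsection{Laws which cannot be told apart}

For iid environments the group plays no role \cite{AE}. The next result shows
that some condition on $G$ is needed in Theorem \ref{main}(b). It is built on
Bernstein's example of three signs which are pairwise, but not mutually,
independent.

\begin{theo}\label{free}
Let $G$ be the free group on $a_1,b_1,a_2,b_2,a_3,b_3$, and let $E$ consist of
these generators and their inverses. There are distinct, uniformly elliptic,
finitely dependent laws $\mu_u$, $u\in[-1,1]$, such that $\P^{\mu_u}$ does not
depend on $u$.
\end{theo}

\begin{proof}
Let $\xi(x)=(\xi_1(x),\xi_2(x),\xi_3(x))$, $x\in G$, be iid in $\{-1,1\}^3$, the
value $(s_1,s_2,s_3)$ having probability $(1+us_1s_2s_3)/8$. Give colour $i$ to
the edges of the Cayley tree labelled $a_i$ or $b_i$. Define an antisymmetric
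sign on oriented edges by
$$\eps(x,xa_i):=\xi_i(x),\qquad\eps(x,xb_i):=-\xi_i(x).$$
Both signs occur among the four edges of each colour which leave $x$. Let
$n(x,y)\in\{1,2,3\}$ be the number of edges leaving $x$ with the same colour and
sign as $(x,y)$. The probability of jumping from $x$ to $y$ is defined to be
$${2\over9\,n(x,y)}\quad\mbox{if }\eps(x,y)=1,\qquad
{1\over9\,n(x,y)}\quad\mbox{if }\eps(x,y)=-1.$$
Each colour receives total probability $1/3$. The resulting law $\mu_u$ is
stationary, and all $\omega(x,e)\ge1/27$. It is finitely dependent, because
$\omega(x,\cdot)$ involves $\xi$ only at $x$ and its neighbours.

The ratio $\omega(o,a_i)/\omega(o,b_i)$ lies in $\{6,2,2/3\}$ if $\xi_i(o)=1$,
and in $\{1/6,1/2,3/2\}$ otherwise. So $\omega(o,\cdot)$ determines $\xi(o)$,
and even the one-site marginals of the $\mu_u$ are distinct.

Fix a path $\gamma$, and let $\Gamma$ be the geodesic from $o$ to its endpoint.
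The weight $w_\gamma$ depends on $\xi$ in a finite set $A$. Expanding the
density with respect to the case $u=0$, whose expectation we denote by $\E_0$,
we get
$$\mu_u(w_\gamma)=\sum_{U\subset A}u^{|U|}\,
\E_0\Big[w_\gamma\prod_{x\in U}\xi_1(x)\xi_2(x)\xi_3(x)\Big].$$
We show that each term with $U\ne\emptyset$ vanishes.

Take $x\in U$ at maximal distance from $\Gamma$. At most two edges at $x$ belong
to $\Gamma$ or lead towards it, so there is a colour $i$ which none of them has.
Let $H$ be the component of $x$ in the subgraph of colour $i$. Its other points
are farther from $\Gamma$ than $x$ is. Hence $H\cap U=\{x\}$, and $H$ contains
no edge of $\Gamma$.

Now change the sign of $\xi_i$ on all of $H$. This preserves the law of $\xi$
for $u=0$, and changes the sign of the product over $U$. It reverses $\eps$ on
the edges of $H$, and changes no other sign and no $n(y,z)$. The path $\gamma$
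crosses each edge $\{y,z\}$ of $H$ equally often in both directions, and the
product of the two jump probabilities is $2/(81\,n(y,z)n(z,y))$ before and after
the change. So $w_\gamma$ is unchanged, and the term vanishes. Thus
$\mu_u(w_\gamma)=\mu_0(w_\gamma)$ for every $\gamma$.
\end{proof}

Nor can (R2) be dropped from Theorem \ref{main}(c). This is seen from a variant
of the coalescing-path construction of Zerner and Merkl \cite{ZM}.

\smallskip\noindent{\sc Example.}\ \ Take $G=\Z^2$ with nearest-neighbour steps.
At each site, independently, draw an arrow pointing north or east with equal
probabilities. Let $H(x)$ be the length of the longest path of arrows ending at
$x$. The sites which lead to $x$ in exactly $j$ steps form an interval of an
antidiagonal. Its size, as $j$ grows, is a lazy simple random walk absorbed at
0. So $H(x)$ is finite and is determined by finitely many arrows.

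For $c\in(0,1/4)$, let the walk take each of the three directions other than the
arrow with probability $c\,2^{-H(x)}$. This defines distinct elliptic finitary
factors, which satisfy (R1) by Proposition \ref{laws}. As $H$ increases strictly
along arrows, the walk follows the arrows forever with quenched probability at
least $\prod_{j\ge0}(1-3c\,2^{-j})>0$. Each annealed law thus dominates a
positive multiple of the law of the path of arrows from the origin. No two of
them are mutually singular, so one trajectory does not determine $c$.

\section{Remarks}

\subsection{Other concentrated laws}
Regard the sum in \eqref{conc} as a function of the variables
$\omega(y,\cdot)$. Its Lipschitz constants in these variables have
$\ell^2$-norm at most $|B_r|(\sum a_x^2)^{1/2}$. By K\"ulske's Gaussian
concentration inequality \cite{Ku}, stationary Gibbs fields which satisfy
Dobrushin's condition and its transpose are therefore concentrated. By the
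concentration of Gaussian measures, the same holds when $\omega(x,\cdot)$ is a
fixed Lipschitz function of $\xi(x)$, for a stationary Gaussian field $\xi$ with
absolutely summable covariances.

\subsection{Ellipticity}
We replace independence by much weaker assumptions, but we require ellipticity
and that every step allow a return. The non-elliptic iid environments of
\cite{AE}, and their case ${\rm card}\,T=1$, are not contained in our theorems.
As in \cite{AE}, the whole trajectory is used and no rate of convergence is
claimed.

\subsection{Remaining cases}
We do not know whether the exception in Theorem \ref{abel} is necessary; in that
case the detours of Step 1 do not exist. Nor do we know whether an example like
that of Theorem \ref{free} exists on every finitely generated group with
positive first $\ell^2$-Betti number, for instance on a surface group of genus
two.

\end{document}
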